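\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sub}{\mathrm{SubOpt}}
\newcommand{\Reg}{\mathrm{Regret}}
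\DeclareMathOperator*{\argmax}{argmax}

\title{\LARGE Which Regret Rates Occur When Learning Stackelberg-Nash Equilibria with Myopic Followers?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider finite Markov games with one leader and several myopic followers, in which the rewards are known and the transitions are not. A Stackelberg-Nash equilibrium of such a game can be learned with regret $\tilde O(\sqrt K)$ in $K$ episodes, which is optimal for the worst rewards. We determine the minimax rate for \emph{each} reward function. With one follower it is $0$ or $\tilde\Theta(\sqrt K)$. With any number of followers and almost any rewards it is one of
\[
0,\qquad \Theta(\log K),\qquad \tilde\Theta(K^{1/3}),\qquad \tilde\Theta(\sqrt K),
\]
and a criterion on the one-step games tells which. Already with two followers, each of the four rates holds on an open set of rewards. For arbitrary rewards the rate is $0$ or $\tilde\Theta(K^\alpha)$, and the exponents $\alpha$ that occur are exactly the rationals in $[0,1/2]$. A single optimistic algorithm attains the optimal rate in every game, up to logarithms. Its pessimistic version attains the optimal offline rate, which is $\tilde\Theta(K^{\alpha-1})$ with the same $\alpha$.
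\end{abstract}

\section{Introduction}

Many applications of multi-agent reinforcement learning (RL) have a hierarchy. A regulator or a platform announces a policy, and other agents then compete under it. The standard model is a Markov game with a leader and followers, and the standard solution is the Stackelberg-Nash equilibrium (SNE). In an SNE the followers play a Nash equilibrium given the announced policy, and the leader announces the policy that is best in view of this response.

\citet{zhong2021} gave the first sample-efficient algorithms for this problem. They assume that the followers are myopic, that the rewards are given to the learner, and that only the transitions must be learned. Their online algorithm keeps the followers in equilibrium in every episode and has regret $\tilde O(\sqrt K)$ over $K$ episodes. Their offline algorithm has suboptimality $\tilde O(1/\sqrt K)$ when the data cover an SNE. They obtain lower bounds by choosing games that reduce to a single-agent problem.

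A learner who is given the rewards, however, faces one particular game. In that game the followers' equilibrium conditions determine which distributions over joint actions can be played. Followers who react to one another can make this set curved, so that small estimation errors cost less. They may also randomize, and so explore on the learner's behalf. A worst case over rewards reveals neither effect. This leads to our question:
\begin{center}
For a given reward function, what is the best achievable regret,\\ and which rates occur as the reward function varies?
\end{center}
We answer it for finite state and action spaces, with any horizon and any number of followers.

\vskip4pt
\noindent{\bf Our contributions}\quad First, we classify games (Theorem~\ref{thm:four}). At each step and state, the leader's unknown $Q$-vector ranges over an explicit box. For almost all rewards, the rate is decided by how the SNE of the one-step game behaves on these boxes.
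\begin{center}
\begin{tabular}{llcc}
\hline
Type & The one-step SNE & Online regret & Offline error\\
\hline
trivial & is constant on every box & $0$ & $0$\\
steady & moves, but keeps its support & $\Theta(\log K)$ & $\tilde\Theta(K^{-1})$\\
switching & is unique, but changes support & $\tilde\Theta(K^{1/3})$ & $\tilde\Theta(K^{-2/3})$\\
tied & is not unique somewhere & $\tilde\Theta(K^{1/2})$ & $\tilde\Theta(K^{-1/2})$\\
\hline
\end{tabular}
\end{center}
The two middle types require followers who interact. Second, we treat the remaining rewards. Every nontrivial game has a rational regret exponent, and every rational in $[0,1/2]$ occurs (Theorem~\ref{thm:spectrum}). Third, we show that optimism and pessimism are minimax optimal for each reward function separately, up to logarithms and a polynomial in the size of the game (Theorems~\ref{thm:online} and~\ref{thm:offline}). The algorithms do not need to know the type or the exponent.

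\section{Related Work}

\noindent{\bf Learning Stackelberg games}\quad We use the tabular case of the model of \citet{zhong2021}. Dynamic programming with a myopic follower was studied by \citet{bucarey2019}, and the polyhedral structure of commitment against one follower by \citet{conitzer2006}. \citet{bai2021} treat unknown rewards. \citet{chen2023} and \citet{zhang2026} treat a quantal follower, and the latter obtains the minimax leading term, of order $\sqrt K$. Like the sharp bounds for single-agent RL \citep{azar2017,he2023}, these results concern the worst case over rewards. We know of no earlier classification of rates by reward function.

\vskip4pt
\noindent{\bf Fast rates from curvature}\quad With full information, curved decision sets give logarithmic and intermediate regret \citep{huang2017,kerdreux2021}. Regularized objectives give fast rates with partial feedback, both online \citep{fontaine2019,zhao2025,ji2026} and offline \citep{hao2026}. \citet{fontaine2019} already point to the boundary of the simplex as a source of intermediate rates. These works assume a curvature condition or add a regularizer. Our objective is unregularized, and the curvature has to be derived from the equilibrium conditions. One step of our problem is a bandit with mediator feedback, for which \citet{eldowa2024} study the coefficient of $\sqrt K$ and gap-dependent bounds over finite policy sets.

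\vskip4pt
\noindent{\bf Classification of rates}\quad Our results are modeled on partial monitoring, where finite games have one of four rates \citep{bartok2014} and infinite games can have any exponent in $[1/2,1]$ \citep{lattimore2022}. Our complexity measure is a two-point modulus in the sense of \citet{donoho1991}. \citet{foster2021} develop a general complexity measure for interactive problems. Rational exponents were obtained from real algebraic geometry by \citet{bewley1976} for discounted values, and \citet{datta2003} showed how to encode algebraic sets in equilibria. Our stability argument follows the topological approach of \citet{kojima1980} and arrives at the second-order condition of \citet{robinson1980}. The additional point is that multilinear perturbations of the payoffs suffice.

\vskip4pt
\noindent{\bf Optimism and pessimism}\quad Our algorithms are standard. They combine value iteration over confidence sets \citep{jaksch2010,filippi2010}, or its pessimistic counterpart \citep{jin2021,rashidinejad2021}, with the one-step SNE oracle of \citet{zhong2021}. The analysis uses the optimistic surpluses of \citet{simchowitz2019}. What is new is the comparison with the best learner for the same rewards.

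\vskip4pt
\noindent{\bf Notation.} We write $\one_j$ for a coordinate vector and $D^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$ for the squared Hellinger distance. The letters $c,C$ denote positive absolute constants. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\Theta$ hide constants that may depend on the game, and $\tilde\Theta$ also hides powers of $\log K$. We assume $K\ge2$.

\section{Preliminaries}

\subsection{Markov Games with Myopic Followers}

There are a leader $l$, followers $f_1,\dots,f_N$, a horizon $H$, a set $\cS$ of $S$ states, and a fixed initial state $x_1$. The finite set of joint actions is $\cA=\cA_l\times\cA_{f_1}\times\dots\times\cA_{f_N}$. A \emph{stage} is a pair $(h,x)\in[H]\times\cS$. A \emph{row} is a triple $z=(h,x,u)\in\cZ=[H]\times\cS\times\cA$, and $Z=|\cZ|$. The rewards $r_{l,h}(x,u)$ and $r_{f_i,h}(x,u)$ lie in $[-1,1]$. We collect them in a vector $r$, which we call the \emph{game}. A \emph{kernel} $P$ assigns a distribution $P(z)\in\Delta(\cS)$ to each row. The learner knows $r$, and $P$ is arbitrary and unknown.

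Myopic followers maximize their current reward. Let $\cC_{h,x}\subset\Delta(\cA)$ be the set of products $\pi\otimes\nu_1\otimes\dots\otimes\nu_N$ in which $\pi\in\Delta(\cA_l)$ and $\nu$ is a Nash equilibrium of the game with payoffs $r_{f_i,h}(x,\pi,\cdot)$. This set is nonempty and compact. A policy $q=(q_{h,x})$ is \emph{admissible} if $q_{h,x}\in\cC_{h,x}$ at every stage. Under $P$ and $q$, we write $V(P,q)$ for the leader's expected total reward and $\rho_P^q(z)$ for the probability of visiting $z$.

\subsection{Stackelberg-Nash Equilibrium}

As in \citet{zhong2021}, ties among the followers' equilibria are broken in favor of the leader. For $Q\in\RR^\cA$ put $F_{h,x}(Q)=\max_{q\in\cC_{h,x}}\la q,Q\ra$. The \emph{maximizers at $Q$} are the SNEs of the one-step game in which the leader's payoff is $Q$. Set $V^P_{H+1}=0$ and
\[
Q^P_h(x,u)=r_{l,h}(x,u)+\la P(h,x,u),V^P_{h+1}\ra,\qquad V_h^P(x)=F_{h,x}\bigl(Q_h^P(x,\cdot)\bigr).
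\]
An \emph{SNE of $P$} is an admissible policy that plays a maximizer at $Q_h^P(x,\cdot)$ at every stage. We write $V(P)=V_1^P(x_1)$ and $\Sub_P(q)=V(P)-V(P,q)$. Telescoping gives
\begin{equation}\label{eq:pdl}
\Sub_P(q)=\sum_{h=1}^H\EE_{P,q}\bigl[V_h^P(x_h)-\la q_{h,x_h},Q_h^P(x_h,\cdot)\ra\bigr].
\end{equation}

\subsection{Four Types of Games}

Let $v_h^+=\sum_{t\ge h}\max_xF_{t,x}(r_{l,t}(x,\cdot))$, and define $v_h^-$ with the minimum in place of the maximum. By induction, $v_h^-\le V_h^P\le v_h^+$ for every $P$. Hence $Q_h^P(x,\cdot)$ lies in the box
\[
\cB_{h,x}=r_{l,h}(x,\cdot)+[v_{h+1}^-,v_{h+1}^+]^\cA .
\]
A stage and its box are \emph{active} if $v_{h+1}^-<v_{h+1}^+$ and either $h\ge2$ or $x=x_1$. An inactive stage either is never visited or has a $Q$-vector that does not depend on $P$.

\begin{definition}\label{def:types}
A game is \emph{trivial} if $F_{h,x}$ is affine on $\cB_{h,x}$ at every active stage. It is \emph{tied} if some interior point of an active box has two distinct maximizers. It is \emph{switching} if it is not tied and the support of the maximizer is nonconstant on the interior of some active box. Otherwise it is \emph{steady}.
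\end{definition}

The subdifferential of $F_{h,x}$ at $Q$ is the convex hull of the maximizers at $Q$. So in a trivial game the maximizer is unique and constant inside each active box, and the four types are disjoint.

\section{Main Results for the Online Setting}

\subsection{Setup and Learning Objective}

In episode $k$ the learner chooses an admissible policy $q^k$, possibly at random, and observes the resulting states and joint actions. Admissibility is the requirement $\nu^k\in\mathrm{BR}(\pi^k)$ of \citet{zhong2021}. The regret and the \emph{minimax regret of the game $r$} are
\[
\Reg(K)=\sum_{k=1}^K\Sub_P(q^k),\qquad \cR_K(r)=\inf_{\text{learners}}\ \sup_P\ \EE_P[\Reg(K)].
\]
The learners in the infimum may be tailored to $r$ and $K$.

\subsection{Algorithm}

Let $n(z)$ be the number of visits to $z$ so far. Let $\hat P(z)$ be the empirical distribution of the next state, taken to be uniform if $n(z)=0$. With $\iota=\log(2ZK)$ and $\beta=(S+2)\iota$, define
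\begin{equation}\label{eq:conf}
\cP(z)=\bigl\{p\in\Delta(\cS):\ n(z)\,D^2(p,\hat P(z))\le\beta\bigr\}.
\end{equation}

\begin{algorithm}[H]
\caption{Optimistic Value Iteration with Hellinger Confidence Sets}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Form the sets \eqref{eq:conf} from the first $k-1$ episodes and set $V_{H+1}=0$.
\FOR{$h=H,\dots,1$ and $x\in\cS$}
\STATE Pick $P'(h,x,u)\in\argmax_{p\in\cP(h,x,u)}\la p,V_{h+1}\ra$ for each $u\in\cA$.\label{line:model}
\STATE $Q_h(x,u)\leftarrow r_{l,h}(x,u)+\la P'(h,x,u),V_{h+1}\ra$ for each $u\in\cA$.
\STATE Let $q^k_{h,x}$ be any maximizer at $Q_h(x,\cdot)$, and set $V_h(x)\leftarrow F_{h,x}(Q_h(x,\cdot))$.\label{line:oracle}
\ENDFOR
\STATE Play $q^k$ for one episode.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~\ref{line:oracle} calls the one-step SNE oracle. Our results concern statistical efficiency only.

\subsection{Theoretical Results}

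We measure difficulty by how much the SNE value bends between two kernels that their own SNEs can hardly tell apart.

\begin{definition}
A \emph{perturbation} consists of a kernel $P$, a row $z$, and a function $w:\cS\to[-\frac12,\frac12]$ with mean zero under $P(z)$. Let $P^\pm$ be $P$ with the row $P(z)$ multiplied by $1\pm w$. Put
\[
J=V(P^+)+V(P^-)-2V(P),\qquad \chi^2=\la P(z),w^2\ra,
\]
and let $m$ be the largest probability with which an SNE of $P^+$ or of $P^-$ visits $z$. The \emph{modulus} of the game is $\omega(\varepsilon)=\sup\{J:\ m\chi^2\le\varepsilon\}$, the supremum being over all perturbations.
\end{definition}

\begin{theorem}[Optimality in Every Game]\label{thm:online}
For every game $r$, we have $\cR_K(r)\ge cK\omega(1/K)$, and Algorithm~\ref{alg:main} satisfies
\[
\sup_P\EE_P[\Reg(K)]\le CZ^3S\iota^2\bigl(K\omega(1/K)+H\bigr).
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:online}.
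\end{proof}

\begin{theorem}[Four Rates]\label{thm:four}
Fix $N$, $H$, and the state and action sets.
\begin{enumerate}
\item[(a)] Trivial games have $\cR_K=0$. Tied games have $\omega(\varepsilon)\asymp\varepsilon^{1/2}$ and $\cR_K=\tilde\Theta(\sqrt K)$. If no follower's reward depends on another follower's action, in particular if $N=1$, then the game is trivial or tied.
\item[(b)] There is a closed set $\cN$ of games, of Lebesgue measure zero, outside which the following holds. Steady games have $\cR_K=\Theta(\log K)$. Switching games have $\omega(\varepsilon)\asymp\varepsilon^{2/3}$ and $\cR_K=\tilde\Theta(K^{1/3})$.
\item[(c)] If $N=H=S=2$ and every player has two actions, then each of the four types contains a nonempty open set of games.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:four}.
\end{proof}

\begin{theorem}[All Rates]\label{thm:spectrum}
Every nontrivial game has a rational exponent $\alpha\in[0,1/2]$ such that $\omega(\varepsilon)\asymp\varepsilon^{1-\alpha}$ on $(0,1]$ and
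\[
\max\{K^\alpha,\log K\}\lesssim\cR_K\lesssim K^\alpha\log^2K .
\]
Every rational in $[0,1/2]$ is the exponent of some game with $N=H=S=2$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:spectrum}.
\end{proof}

\noindent{\bf The Exponent $1/3$.} The intuition is as follows. Suppose that a joint action is about to enter the support, and that its $Q$-value is uncertain by $\delta$. If the value is high, the action should have probability about $\delta$. If it is low, the action should not be played. Either mistake costs about $\delta^2$ per episode. Deciding between the two cases takes $\delta^{-2}$ samples of the action, hence $\delta^{-3}$ episodes, and sampling faster costs more per sample. The regret is about $\min\{K\delta^2,1/\delta\}$, which is largest at $\delta=K^{-1/3}$.

\vskip4pt
\noindent{\bf Why There Is No Fifth Generic Rate.} Other exponents come from one-step maxima that are unique but degenerate. Consider a direction along which a maximum is flat to second order. If it moves two players' strategies, a small bilinear change of the leader's payoff bends the objective upward. If it moves only one, the objective is exactly constant along it. Either way there are ties nearby (Lemma~\ref{lem:stable}), so the game is a limit of tied games.

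\section{Main Results for the Offline Setting}

\subsection{Setup and Learning Objective}

The learner receives $K$ independent trajectories. Each is generated by a policy drawn from a fixed behavior distribution over admissible policies. Let $\mu(z)$ be the probability that a trajectory visits $z$. We fix $C^\star\ge2$ and assume single-policy coverage.

\begin{assumption}\label{ass:cover}
Some SNE $q^\star$ of $P$ satisfies $\rho_P^{q^\star}(z)\le C^\star\mu(z)$ for all rows $z$.
\end{assumption}

The learner outputs an admissible policy $\hat q$. We set $\cE_K(r)=\inf\sup\EE[\Sub_P(\hat q)]$, where the infimum is over learners and the supremum is over kernels and behavior distributions that satisfy Assumption~\ref{ass:cover}.

\subsection{Algorithm}

The pessimistic algorithm forms the sets \eqref{eq:conf} from the dataset. It makes one backward pass of Algorithm~\ref{alg:main}, with a minimum in place of the maximum in Line~\ref{line:model}, and outputs the resulting policy.

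\subsection{Theoretical Results}

\begin{theorem}\label{thm:offline}
For every game $r$, we have $\cE_K(r)\ge c\,\omega(1/K)$. Under Assumption~\ref{ass:cover}, the pessimistic algorithm satisfies
\[
\EE[\Sub_P(\hat q)]\le CC^\star Z^4S\iota\,\bigl(\omega(1/K)+H/K\bigr).
\]
Hence a nontrivial game with exponent $\alpha$ has $K^{\alpha-1}\lesssim\cE_K\lesssim C^\star K^{\alpha-1}\log K$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:offline}.
\end{proof}

\section{Conclusion}

We have determined, up to logarithms, how the cost of learning an SNE grows with $K$ in every finite game with myopic followers. Almost all games have one of four rates, and the two intermediate rates arise only from interaction among the followers. Three questions remain. We have not optimized the dependence on $Z$ and $S$. We do not know which logarithmic factors are necessary when $\alpha>0$. Finally, our proofs change one row of the kernel at a time, which general linear features do not permit, so the classification under linear function approximation is open.

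\newpage
\appendix

\section{Proof of Theorem \ref{thm:online}}\label{app:online}

For $s\in\RR^\cZ$, let
\[
\Psi_P(s)=\max_{q\text{ admissible}}\bigl\{V(P,q)+\la\rho_P^q,s\ra\bigr\},\qquad \psi_{P,z}(t)=\Psi_P(t\one_z).
\]
Thus $\Psi_P(s)$ is the SNE value when the leader's reward is $r_l+s$. Both functions are convex and nondecreasing. For a convex function $\psi$ on $\RR$, let $\psi'$ be its right derivative and let $J_\psi(t,\delta)=\psi(t+\delta)+\psi(t-\delta)-2\psi(t)$.

Suppose that $P'$ differs from $P$ only in a row $z$ at step $h$, and let $t=\la P'(z)-P(z),V^P_{h+1}\ra$. Then $Q^{P'}$ is also the optimal $Q$-function for the kernel $P$ and the reward $r_l+t\one_z$. Moreover, $\rho^q_{P'}(z)=\rho^q_P(z)$ for every $q$. With $\psi=\psi_{P,z}$, it follows that
\begin{equation}\label{eq:shift}
V(P')=\psi(t),\qquad \rho_{P}^q(z)\in\partial\psi(t)\ \text{ for every SNE $q$ of $P'$}.
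\end{equation}
For a perturbation, put $\delta=\la P^+(z)-P(z),V^P_{h+1}\ra$. Replacing $w$ by $-w$ if needed, we take $\delta\ge0$. Then
\begin{equation}\label{eq:basic}
J=J_\psi(0,\delta)\le\psi(\delta)-\psi(0)\le m\delta,\qquad \delta\le H\chi .
\end{equation}
In particular, $\omega(\varepsilon)\le H\sqrt\varepsilon$.

\begin{lemma}[Two Points]\label{lem:two}
Fix a perturbation. Let $q$ be an admissible policy computed from data that are collected by the same rule under $P^+$ and $P^-$. If the expected number of visits to $z$ under $P^-$ is at most $n$, then
\[
\EE_{P^+}[\Sub_{P^+}(q)]+\EE_{P^-}[\Sub_{P^-}(q)]\ge\tfrac12J\exp(-8n\chi^2).
\]
\end{lemma}
\begin{proof}
The value of a fixed policy is affine in a single row. Hence
\begin{equation}\label{eq:sum}
\Sub_{P^+}(q)+\Sub_{P^-}(q)=J+2\,\Sub_P(q)\ge J .
\end{equation}
Bounding relative entropy by the chi-squared divergence gives $\mathrm{KL}(P^-(z)\|P^+(z))\le\la P(z),4w^2/(1+w)\ra\le8\chi^2$. By the chain rule, the relative entropy between the two laws of the data is at most $8n\chi^2$. Now apply Lemma~\ref{lem:stat}(ii).
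\end{proof}

The upper bound rests on the next two lemmas, which are proved in \S\ref{app:scale} and \S\ref{app:row}. From here on, $\Gamma=4K\omega(1/K)$.

\begin{lemma}[Scaling]\label{lem:scale}
For every integer $k\ge1$, we have $\omega(\varepsilon)\le k^2\omega(2\varepsilon/k^2)$. Consequently, $\omega(\varepsilon)\le\Gamma(1/K+\varepsilon)$ for all $\varepsilon\ge0$.
\end{lemma}

\begin{lemma}[One Row]\label{lem:row}
Let $M$ be a kernel, $z$ a row at step $h$, and $\sigma^2$ the variance of $V^M_{h+1}$ under $M(z)$. Let $g\ge0$ be a function on $\RR$ such that $\psi_{M,z}-g$ is affine with slope $\rho\ge0$. Let $L\ge2$, and let $e,D\ge0$ satisfy $e\le2\sigma D+2HD^2$. Then, for $t_0\in\{0,-e\}$,
\[
(1-1/L)\,g(t_0)\le g(t_0+e)+2\Gamma/K+800L^2(\Gamma+H)\rho D^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:online}]
{\bf Lower bound.} Take a perturbation with $J>0$ and $m\chi^2\le1/K$, and a learner whose expected regret is at most $R$ under every kernel. For an admissible $q$, let $\tilde q$ follow $q$ through step $h$ and an SNE of $P$ afterwards. Then
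\[
V(P^-,q)\le V(P^-,\tilde q)=V(P,\tilde q)-\delta\rho_P^q(z)\le V(P)-\delta\rho_P^q(z).
\]
By convexity and \eqref{eq:basic}, $V(P)-V(P^-)\le m\delta$. Hence $\delta\rho_P^q(z)\le\Sub_{P^-}(q)+m\delta$. So under $P^-$ the learner visits $z$ at most $n=R/\delta+Km$ times in expectation. Since $J\le m\delta$, we get $n\chi^2\le R/(KJ)+1$. If $R\le KJ$, then Lemma~\ref{lem:two}, summed over episodes, gives $2R\ge\frac12KJ\exp(-16)$. In either case $R\ge cKJ$.

\vskip4pt
\noindent{\bf Changing one row at a time.} Let $P$ and $P'$ be any two kernels, and let $q$ be an SNE of $P'$. List the rows as $z_1,\dots,z_Z$, so that their steps $h_1\le\dots\le h_Z$ are nondecreasing. Put
\[
e_j=\la P'(z_j)-P(z_j),V^{P'}_{h_j+1}\ra,\qquad D_j=D(P(z_j),P'(z_j)),\qquad s^j=\sum_{i>j}e_i\one_{z_i}.
\]
Let $M^j$ agree with $P$ on $z_1,\dots,z_j$ and with $P'$ on the other rows. We claim that
\begin{equation}\label{eq:hybrid}
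\Psi_P(s^j+t\one_{z_j})=\psi_{M^j,z_j}(t)\qquad\text{for all }t\in\RR .
\end{equation}
Indeed, by backward induction both planning problems have the $Q$-function $Q^{P'}$ after step $h_j$. Their $Q$-functions then agree at step $h_j$, by the definition of the $e_i$. Before step $h_j$ they have the same rewards and transitions.

Let $\sigma_j^2$ be the variance of $V^{M^j}_{h_j+1}=V^{P'}_{h_j+1}$ under $M^j(z_j)=P(z_j)$. Center this function under $P(z_j)$ and use $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:hell}
|e_j|\le2\sigma_jD_j+2HD_j^2 .
\end{equation}
Finally, define
\begin{equation}\label{eq:G}
G(s)=\Psi_P(s)-V(P,q)-\la\rho_P^q,s\ra\ge0 .
\end{equation}
We have $G(s^Z)=G(0)=\Sub_P(q)$. We also have $G(s^0)=0$, because $Q^{P'}$ is the optimal $Q$-function for the kernel $P$ and the reward $r_l+s^0$.

\vskip4pt
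\noindent{\bf Upper bound.} Suppose that all $e_j\ge0$, and let $L=Z+1$. By \eqref{eq:hybrid} and \eqref{eq:hell}, Lemma~\ref{lem:row} applies to $g(t)=G(s^j+t\one_{z_j})$. With $t_0=0$ it gives
\[
(1-1/L)\,G(s^j)\le G(s^{j-1})+2\Gamma/K+800L^2(\Gamma+H)\rho_P^q(z_j)D_j^2 .
\]
Since $(1-1/L)^{-Z}\le3$, iterating yields
\begin{equation}\label{eq:episode}
\Sub_P(q)\le CZ^2(\Gamma+H)\Bigl(\frac1K+\sum_z\rho_P^q(z)D^2(P(z),P'(z))\Bigr).
\end{equation}
By Lemma~\ref{lem:stat}(i) and a union bound over rows and sample sizes, with probability at least $1-1/K$ we have $P(z)\in\cP(z)$ for all rows in all episodes. On this event the kernel $P'$ chosen in Line~\ref{line:model} has all $e_j\ge0$ and $D^2(P(z),P'(z))\le4\beta/\max\{n(z),1\}$. The policy $q^k$ is an SNE of $P'$, so \eqref{eq:episode} applies.

Let $n^k(z)$ be the count before episode $k$. Since $\rho_P^{q^k}(z)$ is the conditional probability that this count increases,
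\[
\EE\sum_{k=1}^K\frac{\rho_P^{q^k}(z)}{\max\{n^k(z),1\}}\le2+\log K .
\]
Now sum \eqref{eq:episode} over $k$. The complementary event adds at most $2H$ to the expected regret.
\end{proof}

\subsection{Proof of Lemma \ref{lem:scale}}\label{app:scale}

\begin{proof}
Take a perturbation with $J>0$ and $m\chi^2\le\varepsilon$, so that $\delta>0$. We have
\[
J_\psi(0,\delta)=\sum_{|j|<k}(k-|j|)\,J_\psi(j\delta/k,\delta/k),
\]
and the weights sum to $k^2$. So $J_\psi(j\delta/k,\delta/k)\ge J/k^2$ for some $j$. This second difference belongs to the perturbation with row $P(z)(1+jw/k)$ and direction $w/(k+jw)$. That direction is bounded by $1/2$, and its second moment is at most $2\chi^2/k^2$. By \eqref{eq:shift} and the monotonicity of subgradients, the new visit probability is at most $m$. This proves the first claim.

For $\varepsilon>0$, the choice $k=\lceil\sqrt{2\varepsilon K}\rceil$ gives $\omega(\varepsilon)\le(4\varepsilon K+2)\,\omega(1/K)$. The case $\varepsilon=0$ follows from the monotonicity of $\omega$.
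\end{proof}

\subsection{Proof of Lemma \ref{lem:row}}\label{app:row}

The modulus bounds a second difference in terms of the slope at the right endpoint, but optimism controls only the slope at the left endpoint. The next lemma passes from one to the other. It uses a weighted maximum, as in the doubling arguments of nonlinear analysis \citep{pqs2007}.

\begin{lemma}\label{lem:doubling}
Let $\psi:\RR\to\RR$ be convex and nondecreasing. Let $a,b\ge0$ and $\ell>0$ satisfy $b\ell\le1/25$. Suppose that $J_\psi(t,\delta)\le a+b\delta^2\psi'(t+\delta)$ whenever $[t-\delta,t+\delta]\subset[t_0-\ell,t_0+2\ell]$. Then
\[
J_\psi(t_0+\ell/2,\ell/2)\le2a+b\ell^2\psi'(t_0).
\]
\end{lemma}
\begin{proof}
The function $(t_0+2\ell-t)\psi'(t)$ is upper semicontinuous on $[t_0-\ell,t_0+2\ell]$. Let $Y$ be its maximum, attained at $t^*$. If $t^*\le t_0$, then $Y\le3\ell\psi'(t_0)$.

Suppose that $t^*>t_0$ and $Y>0$, and put $\eta=t_0+2\ell-t^*\in(0,2\ell)$. Convexity gives $\psi(t^*+\eta/2)-\psi(t^*)\ge Y/2$. Maximality gives $\psi'(t)\le Y/(t_0+2\ell-t)$, so $\psi(t^*)-\psi(t^*-\eta/2)\le Y\log\frac32$ and $\psi'(t^*+\eta/2)\le2Y/\eta$. Therefore
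\[
0.09\,Y\le J_\psi(t^*,\eta/2)\le a+b\eta Y/2\le a+0.04\,Y,
\]
and $Y\le20a$.

In all cases, $\ell\psi'(t_0+\ell)\le Y\le3\ell\psi'(t_0)+20a$. Substitute this into the hypothesis at $(t,\delta)=(t_0+\ell/2,\ell/2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:row}]
Write $\psi=\psi_{M,z}$. As $\psi$ is nondecreasing, $g(t_0)-g(t_0+e)\le\rho e$. So we may assume that $e>800L(\Gamma+H)D^2$. We may also assume that $g(t_0)>g(t_0+e)$, which implies $\psi'(t_0)\le\rho$. The first assumption gives $e\le4\sigma D$. Hence $\sigma>0$ and
\begin{equation}\label{eq:room}
e^2/\sigma^2\le16D^2,\qquad e/\sigma^2\le\frac1{50L(\Gamma+H)} .
\end{equation}
Put $\ell=Le$ and $v=V^M_{h+1}-\la M(z),V^M_{h+1}\ra$, so that $|v|\le2H$. For $|t|\le2\ell$, \eqref{eq:room} gives $|tv|/\sigma^2\le1/4$. Multiplying the row $M(z)$ by $1+tv/\sigma^2$ thus gives a kernel $M_t$, and $V(M_t)=\psi(t)$ by \eqref{eq:shift}.

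If $[t-\delta,t+\delta]\subset[-2\ell,2\ell]$, then $M_{t\pm\delta}$ arise from the perturbation of $M_t$ with $w=\delta v/(\sigma^2+tv)$. Here $|w|\le1/3$, $\chi^2\le2\delta^2/\sigma^2$, and $m\le\psi'(t+\delta)$. By Lemma~\ref{lem:scale}, the hypothesis of Lemma~\ref{lem:doubling} holds with $a=\Gamma/K$ and $b=2\Gamma/\sigma^2$. By \eqref{eq:room}, $b\ell\le1/25$. Therefore
\[
\bar J:=J_\psi(t_0+\ell/2,\ell/2)\le2\Gamma/K+32L^2\Gamma\rho D^2 .
\]
On $[t_0,t_0+\ell]$, the chord of $g$ minus $g$ is concave and nonnegative, and it equals $\bar J/2$ at the midpoint. It is therefore at most $\bar J$ everywhere. At $t_0+e$ this reads $(1-1/L)g(t_0)+g(t_0+\ell)/L-g(t_0+e)\le\bar J$. Since $g\ge0$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:four}}\label{app:four}

We first check that every point of an active box comes from a kernel. Fix an active stage $(h,x)$, and write $F=F_{h,x}$ and $W=v^+_{h+1}-v^-_{h+1}$. As $W>0$, we have $S\ge2$. For each $t>h$, choose distinct states $y_t^+$ and $y_t^-$ that maximize and minimize $F_{t,y}(r_{l,t}(y,\cdot))$. For $\theta\in[0,1]^\cA$, define a kernel $P^\theta$ as follows.
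\begin{itemize}
\item All rows before step $h$ lead to $x$.
\item The row $(h,x,u)$ leads to $y^+_{h+1}$ with probability $\theta_u$, and to $y^-_{h+1}$ otherwise.
\item For $h<t<H$, all rows at $(t,y_t^\pm)$ lead to $y_{t+1}^\pm$. The remaining rows are fixed arbitrarily.
\end{itemize}
The $Q$-vector at $(h,x)$ is then $Q=r_{l,h}(x,\cdot)+v^-_{h+1}+W\theta$, and $V(P^\theta)-F(Q)$ does not depend on $\theta$. If $0<\delta\le\frac W2\min\{\theta_u,1-\theta_u\}$, then moving $Q$ to $Q\pm\delta\one_u$ is a perturbation with
\begin{equation}\label{eq:embed}
J=F(Q+\delta\one_u)+F(Q-\delta\one_u)-2F(Q),\qquad \chi^2=\frac{\delta^2}{W^2\theta_u(1-\theta_u)} .
\end{equation}
Its visit probability $m$ is the largest $q(u)$ among the maximizers at $Q\pm\delta\one_u$.

\begin{lemma}\label{lem:log}
Every nontrivial game has $\cR_K\gtrsim\log K$, and its modulus is not identically zero.
\end{lemma}
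\begin{proof}
A convex function that is affine on every axis-parallel segment of an open box is a multiaffine polynomial. Its Hessian is positive semidefinite with zero diagonal, so it is affine. Hence, at some active stage, there are an interior point $Q$ and an action $u$ such that $\psi(t)=F(Q+t\one_u)$ is not affine on any neighborhood of $0$.

Fix a small $t_1>0$. The measure $\psi''$ gives some mass $\lambda>0$ to $[-t_1/2,t_1/2]$. Since $J_\psi(t,\delta)=\int(\delta-|s-t|)_+\,\psi''(ds)$, we get
\[
\int_{-t_1}^{t_1}J_\psi(t,\delta)\,dt\ge\lambda\delta^2\qquad\text{for }\delta\le t_1/2 .
\]
In particular, $\omega\not\equiv0$. Let $R_k(t)$ be a learner's expected regret in episode $k$ under the kernel that realizes $Q+t\one_u$. Take $\delta=t_1/(2\sqrt k)$. By \eqref{eq:embed} and Lemma~\ref{lem:two}, $R_k(t+\delta)+R_k(t-\delta)\gtrsim J_\psi(t,\delta)$ for $|t|\le t_1$. Integrating gives $\int_{-2t_1}^{2t_1}R_k\gtrsim1/k$. Now sum over $k$.
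\end{proof}

Next we describe a one-step game in coordinates. Number the leader $0$ and the followers $1,\dots,N$, and let $R=(R_1,\dots,R_N)$ be the followers' payoffs. Let $X$ be the product of the affine hulls of the players' simplices. We identify a payoff $Q\in\RR^\cA$ with its multilinear extension to $\xi=(\xi_0,\dots,\xi_N)\in X$. Every function on $X$ that is affine in each $\xi_i$ arises in this way.

The \emph{constraint functions} of $(\xi,v)\in X\times\RR^N$ are
\[
\xi_i(b)\quad(i\ge0),\qquad \tau_{i,b}=v_i-R_i(b,\xi_{-i})\quad(i\ge1),
\]
where $b$ ranges over the actions of player $i$. For $i\ge1$, we call $\xi_i(b)$ and $\tau_{i,b}$ \emph{partners}. Let $E(R)$ be the set on which all constraint functions are nonnegative and at least one of any two partners vanishes. The map $(\xi,v)\mapsto\xi_0\otimes\dots\otimes\xi_N$ is a homeomorphism from $E(R)$ onto the set $\cC$ of that stage. We call $R$ \emph{regular} if, at each point of $E(R)$, the vanishing constraint functions have linearly independent differentials.

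\begin{lemma}[Stability]\label{lem:stable}
Let $R$ be regular. Suppose that $Q'$ has a unique maximizer on $E(R')$ for all $(R',Q')$ near $(R,Q)$. Let $q(Q')$ be the maximizer for $(R,Q')$.
\begin{enumerate}
\item[(i)] The map $q(\cdot)$ is Lipschitz near $Q$.
\item[(ii)] If the support of $q(\cdot)$ is not constant on any neighborhood of $Q$, then some $u$ outside the support of $q(Q)$ satisfies $F(Q+\delta\one_u)-F(Q)\gtrsim\delta^2$ for small $\delta>0$.
\end{enumerate}
\end{lemma}

This lemma is proved in \S\ref{app:stable}.

\begin{proof}[Proof of Theorem \ref{thm:four}]
{\bf Part (a).} If $F$ is affine on a box, the maximizer at its center is a maximizer on the whole box. In a trivial game one policy therefore has zero regret under every kernel, by \eqref{eq:pdl}.

In a tied game, two maximizers at an interior point $Q$ differ in some coordinate $u$. Then \eqref{eq:embed} has $J\gtrsim\delta$ and $\chi^2\lesssim\delta^2$, so $\omega(\varepsilon)\gtrsim\sqrt\varepsilon$. The reverse bound follows from \eqref{eq:basic}. Theorem~\ref{thm:online} gives the regret.

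Suppose that the followers do not interact. For each pure profile $b$ of the followers, the strategies $\pi$ against which $b$ is an equilibrium form a polytope. Every element of $\cC_{h,x}$ is a convex combination of such pairs $(\pi,b)$. So $F_{h,x}$ is a maximum of finitely many linear functions. If the game is not tied, $F_{h,x}$ is differentiable inside each active box. Its gradient there is continuous and takes finitely many values, so it is constant, and the game is trivial.

\vskip4pt
\noindent{\bf The exceptional set.} Almost every $R$ is regular, by an argument like that of \citet{harsanyi1973}. Fix a set of coordinates $\xi_i(b)$ that omits at least one action of each player, and fix a set of functions $\tau_{i,b}$. Restrict the latter to the affine subspace on which the former vanish. Adding a constant to each $R_i(b,\cdot)$ translates the resulting map. By Sard's theorem, $0$ is a regular value for almost all choices of these constants. There are finitely many choices of the two sets, so Fubini's theorem gives the claim.

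Definition~\ref{def:types} makes sense for all real reward vectors. Let $\cN$ be the union of the boundary of the set of tied games, the boundary of the set of switching games, and the closure of the set of games with an irregular stage. By Lemma~\ref{lem:sa}, $\cN$ has measure zero.

Let $r\notin\cN$ be steady or switching, so that no game near $r$ is tied. Take an active stage and a point $Q$ of its closed box. Changing the rewards at this stage leaves $v^\pm_{h+1}$ unchanged. So for $(R',Q')$ near $(R,Q)$, some game near $r$ has follower payoffs $R'$ at this stage and has $Q'$ in the interior of its box. Hence Lemma~\ref{lem:stable} applies at $Q$. By compactness, $q(\cdot)$ is Lipschitz on the closed box. For $Q,Q'$ in the box, it follows that
\begin{equation}\label{eq:quad}
F(Q)-\la q(Q'),Q\ra\le\la q(Q)-q(Q'),Q-Q'\ra\lesssim\|Q-Q'\|^2 .
\end{equation}

\vskip4pt
\noindent{\bf Part (b), switching games.} Take any perturbation, and let $q$ be an SNE of $P$. By \eqref{eq:sum}, $J=\Sub_{P^+}(q)+\Sub_{P^-}(q)$. Since $\|Q^{P^\pm}-Q^P\|_\infty\le\delta\le H\chi$, \eqref{eq:pdl} and \eqref{eq:quad} give $J\lesssim\chi^2$. Together with \eqref{eq:basic},
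\[
J\lesssim\min\{m\chi,\chi^2\}\le(m\chi^2)^{2/3}.
\]
Conversely, the interior of a box is connected, so the support fails to be locally constant at some interior point $Q$. Take $u$ from Lemma~\ref{lem:stable}(ii). The maximizer at $Q$ does not use $u$, so $F(Q-\delta\one_u)=F(Q)$. Thus \eqref{eq:embed} has $J\gtrsim\delta^2$ and $\chi^2\lesssim\delta^2$, and the Lipschitz property gives $m\lesssim\delta$. Hence $\omega(\varepsilon)\asymp\varepsilon^{2/3}$, and Theorem~\ref{thm:online} gives the regret.

\vskip4pt
\noindent{\bf Part (b), steady games.} The lower bound is Lemma~\ref{lem:log}. For the upper bound, note that no game near $r$ is tied or switching. By translating an active box slightly, we see that $q(\cdot)$ has a constant support $\Sigma$ on the closed box. Its entries on $\Sigma$ are bounded away from zero by compactness. As $\nabla F=q(\cdot)$ vanishes off $\Sigma$, the function $F$ depends only on the coordinates in $\Sigma$. By uniqueness, so does $q(\cdot)$.

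We may therefore restrict the norm in \eqref{eq:quad} to $\Sigma$. Also, $F(Q)-F(Q')$ lies between $\la q(Q'),Q-Q'\ra$ and $\la q(Q),Q-Q'\ra$. Hence
\begin{equation}\label{eq:steady}
F(Q)-\la q(Q'),Q\ra+\bigl(F(Q)-F(Q')\bigr)^2\lesssim\la q(Q'),(Q-Q')^2\ra .
\end{equation}
Let $q$ be an SNE of any kernel $P'$, and put $Y_h=\EE_{P,q}[(Q^P_h-Q_h^{P'})^2(x_h,u_h)]$. At a row $z$ of step $h$,
\[
Q_h^P-Q_h^{P'}=\la P(z),V^P_{h+1}-V^{P'}_{h+1}\ra+\la P(z)-P'(z),V^{P'}_{h+1}\ra .
\]
Let $I=\sum_z\rho^q_P(z)D^2(P(z),P'(z))$. By \eqref{eq:steady}, $Y_h\lesssim Y_{h+1}+I$, and $Y_H=0$. By \eqref{eq:pdl} and \eqref{eq:steady}, $\Sub_P(q)\lesssim\sum_hY_h\lesssim I$.

Now play an SNE of $\hat P$ in every episode. Let $\hat P_n(z)$ be the empirical distribution of the first $n$ terms of an independent sequence of draws from $P(z)$, which supplies the transitions at $z$. Each value of the count $n(z)$ is left at most once, so Lemma~\ref{lem:stat}(i) gives
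\[
\EE[\Reg(K)]\lesssim\sum_z\sum_{n=0}^{K-1}\EE\bigl[D^2(P(z),\hat P_n(z))\bigr]\lesssim\log K .
\]

\vskip4pt
\noindent{\bf Part (c).} Let the actions be $a,b_1,b_2\in\{0,1\}$, and fix a small $W>0$. At step $2$ the leader receives $W$ in one state and $0$ in the other. At the stage $(1,x_1)$, which is the only active one, let
\[
r_{f_1}=b_1\bigl(b_2-\tfrac12\bigr),\qquad r_{f_2}=b_2\bigl(\tfrac{1+2a}4-b_1\bigr),\qquad r_l=\lambda_1a+\lambda_2a\bigl(\tfrac14-b_1\bigr).
\]
All other rewards are zero. For each $t=\pi(1)\in[0,1]$, the followers' pure best responses form a strict cycle. Their unique equilibrium is $\nu_1(1)=(1+2t)/4$ and $\nu_2(1)=1/2$. For nearby rewards it remains unique and fully mixed, and it depends smoothly on $t$ and on the rewards.

Consider games whose distance from this one is much smaller than $W$. Throughout the box, the leader's objective is $\lambda_1t-\lambda_2t^2/2$ up to $O(W)$ in the $C^2$ norm. The two interior points $\theta_u=\frac12\pm\frac{2a-1}4$ add $\pm Wt/2$ to it, up to a constant and an error much smaller than $W$.
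\begin{itemize}
\item For $(\lambda_1,\lambda_2)=(-\frac14,\frac12)$, the maximizer is always $t=0$. The game is trivial.
\item For $(\frac14,\frac12)$, it is unique, close to $\frac12$, and different at the two points. The game is steady.
\item For $(0,\frac12)$, it is unique, positive at one point and zero at the other. The game is switching.
\item For $(-\frac14,-\frac12)$, the objective is strictly convex. The maximizer is $1$ at one point and $0$ at the other, so both are maximizers somewhere in between. The game is tied.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}\label{app:stable}

\begin{proof}
{\bf Shifted constraints.} Let $\gamma$ be a small vector with one entry for each constraint function. Define $E_\gamma$ like $E(R)$, with each constraint function $g$ replaced by $g-\gamma_g$. Let $\gamma_i$ be the part of $\gamma$ that belongs to $\xi_i$, and substitute $\xi_i=\gamma_i+(1-\sum_b\gamma_i(b))\tilde\xi_i$. This preserves multiaffine functions, and the shift of $\tau_{i,b}$ can be absorbed into $R_i(b,\cdot)$. So maximizing $Q'$ on $E_\gamma$ is equivalent to maximizing a nearby payoff on $E(R')$, with $R'$ near $R$. Hence the maximizer of $Q'$ on $E_\gamma$ is unique for all $(\gamma,Q')$ near $(0,Q)$.

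\vskip4pt
\noindent{\bf Local coordinates.} Let $\zeta^*=(\xi^*,v^*)$ be the maximizer for $(0,Q)$. Call a constraint function \emph{fixed} if it vanishes at $\zeta^*$ and has a partner that does not. Call the other vanishing constraint functions \emph{bounded}. From now on we shift only the bounded ones.

By regularity, the common zero set of the fixed functions is a manifold $\cM$ near $\zeta^*$. The bounded functions can be completed by \emph{free} coordinates to a chart $y\in\RR^n$ of $\cM$ centered at $\zeta^*$. Put $\bar y=y-\gamma$, where $\gamma_k=0$ for free $k$. Near $\zeta^*$, the set $E_\gamma$ consists of the points of $\cM$ with $\bar y_k\ge0$ for bounded $k$ and $\bar y_k\bar y_{k'}=0$ for partners $k,k'$.

The sets $E_\gamma$ are uniformly bounded and have a closed graph, and within the chart they are translates of one another. With uniqueness, this shows that the maximizer stays in the chart and is continuous in $(\gamma,Q')$ near $(0,Q)$. Let $p$ be the gradient in $y$ of the objective at the maximizer. Varying one coordinate at a time gives
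\begin{equation}\label{eq:foc}
\begin{aligned}
p_k&=0&&\text{if $k$ is free or $\bar y_k>0$},\\
p_k&\le0&&\text{if $k$ is bounded and $\bar y$ vanishes at $k$ and at its partner, if any}.
\end{aligned}
\end{equation}
Write $p^*$ for the gradient at $(\gamma,Q')=(0,Q)$. Then $p^*\le0$.

\vskip4pt
\noindent{\bf An open map.} Encode $(\bar y,p)$ by a vector $\kappa\in\RR^n$. Put $\kappa_k=\bar y_k$ for free $k$, and $\kappa_k=\bar y_k+p_k$ for bounded $k$ without a partner. For partners $k<k'$, put
\[
\kappa_k=\bar y_k-\bar y_{k'}+|p_{k'}|-|p_k|,\qquad \kappa_{k'}=p_k+p_{k'} .
\]
Under \eqref{eq:foc}, the three cases $\bar y_k>0$, $\bar y_{k'}>0$ and $\bar y_k=\bar y_{k'}=0$ are mapped injectively into the disjoint regions $\kappa_k>|\kappa_{k'}|$, $\kappa_k<-|\kappa_{k'}|$ and $\kappa_{k'}\le-|\kappa_k|$. So $\kappa$ determines any feasible pair $(\bar y,p)$ that satisfies \eqref{eq:foc}. Moreover, $\kappa_k=0<\kappa_{k'}$ never occurs.

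Each follower has an action with positive probability at $\zeta^*$, and the corresponding $\tau_{i,b}$ is fixed. So $v$ is a smooth function of $\xi$ on $\cM$. Consequently, there are linear functions $\Lambda_1,\dots,\Lambda_n$ of $\xi$ with $\nabla_y\Lambda_k(0)=\one_k$. For small $\gamma$, $U\in\RR^\cA$ and $\lambda\in\RR^n$, let $\kappa$ be the code of the maximizer of $Q+U+\sum_k\lambda_k\Lambda_k$ on $E_\gamma$. The map
\[
\Phi(\gamma,U,\lambda)=(\gamma,U,\kappa)
\]
is continuous. It is also injective: $(\gamma,\kappa)$ determines $(y,p)$, and then $(U,y,p)$ determines $\lambda$, because the vectors $\nabla\Lambda_k(y)$ are independent. By Brouwer's invariance of domain, the image of $\Phi$ contains a neighborhood of $\Phi(0,0,0)$.

Let $\cT=\{k:p_k^*=0\}$. We draw two conclusions. First, $\cT$ does not contain two partners. Otherwise their code would be $(0,0)$, and values with $\kappa_k=0<\kappa_{k'}$ would be attained.

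Second, fix a small $\eta>0$. Let $\gamma_k=-\eta$ for bounded $k\in\cT$ and $\gamma_k=0$ otherwise. Then $E_\gamma$ contains a neighborhood of $0$ in the coordinate subspace $\RR^\cT$. The pair $(\bar y,p)=(-\gamma,p^*)$ is feasible and satisfies \eqref{eq:foc}, and its code is close to that of $(0,p^*)$. So for each small $U$, some $\lambda$ produces the maximizer $y=0$ with gradient $p^*$. If $\nabla_yU(0)=0$, this forces $\lambda=0$. We have shown that
\begin{equation}\label{eq:persist}
\text{$\zeta^*$ is the unique maximizer of $Q+U$ on $E_\gamma$ for all small $U$ with $\nabla_yU(0)=0$.}
\end{equation}

\vskip4pt
\noindent{\bf Nondegeneracy.} By \eqref{eq:persist}, the Hessian of $Q$ at $y=0$ is negative semidefinite on $\RR^\cT$. Suppose that its quadratic form vanishes at some nonzero $\dot y\in\RR^\cT$. Let $(\dot\xi,\dot v)$ be the corresponding tangent vector of $\cM$. Then $\dot\xi\ne0$.

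Suppose that $\dot\xi_i\ne0$ and $\dot\xi_j\ne0$ for two players $i\neq j$. Let $U$ be a small positive multiple of the multiaffine function $\la\dot\xi_i,\xi_i-\xi_i^*\ra\la\dot\xi_j,\xi_j-\xi_j^*\ra$. It has zero gradient at $y=0$ and a positive second derivative along $\dot y$. This contradicts \eqref{eq:persist}.

Suppose instead that only one player has $\dot\xi_i\ne0$. Then $Q$ and all constraint functions are affine along the line $\zeta^*+s(\dot\xi,\dot v)$. The fixed functions, the bounded functions outside $\cT$, and $Q$ have zero derivative along this line, so they are constant on it. All other inequalities that define $E_\gamma$ are strict at $\zeta^*$. So a segment of the line consists of maximizers, which again contradicts \eqref{eq:persist}.

Hence the Hessian is negative definite on $\RR^\cT$.

\vskip4pt
\noindent{\bf Proof of (i).} Return to $\gamma=0$. For $Q'$ near $Q$ and $k\notin\cT$, we have $p_k<0$, so $y_k=0$ by \eqref{eq:foc}. Thus the maximizer lies in $\RR^\cT$. Since $\cT$ contains no two partners, $E_0\cap\RR^\cT$ is convex near $0$. On this set the objectives near $Q$ are uniformly strongly concave. Let $y'$ and $y''$ be the maximizers for $Q'$ and $Q''$. Adding their first-order inequalities gives
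\[
\|y'-y''\|^2\lesssim\bigl\la\nabla_y(Q'-Q'')(y''),\,y'-y''\bigr\ra\lesssim\|Q'-Q''\|\,\|y'-y''\| .
\]

\vskip4pt
\noindent{\bf Proof of (ii).} By continuity, some $\xi_i(b)$ vanishes at $\zeta^*$ and is positive at the maximizers for payoffs arbitrarily close to $Q$. It must be a bounded coordinate $y_k$ with $k\in\cT$. Let $u$ be a joint action in which player $i$ plays $b$ and each other player $j$ plays an action in the support of $\xi^*_j$. For small $s>0$, the point $y=s\one_k$ is feasible. There $u$ has probability $\gtrsim s$, and the value of $Q$ is $F(Q)-O(s^2)$ because $p_k^*=0$. Take $s$ to be a small multiple of $\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:spectrum}}\label{app:spectrum}

\begin{proof}
{\bf Existence of the exponent.} The graph of $\omega$ is defined by a first-order formula over the reals, so $\omega$ is semi-algebraic. In a nontrivial game, Lemmas~\ref{lem:log} and~\ref{lem:scale} and the monotonicity of $\omega$ give $\omega(\varepsilon)\gtrsim\varepsilon$ on $(0,1]$. We also have $\omega(\varepsilon)\le H\sqrt\varepsilon$. By Lemma~\ref{lem:sa}, $\omega(\varepsilon)\asymp\varepsilon^{1-\alpha}$ for a rational $\alpha\in[0,1/2]$. Theorem~\ref{thm:online} and Lemma~\ref{lem:log} give the bounds on $\cR_K$.

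The exponents $0$ and $1/2$ occur by Theorem~\ref{thm:four}. For a rational $\alpha\in(0,1/2)$, write
\[
p=\frac{1-\alpha}{1-2\alpha}=\frac ba\quad\text{with integers }b>a\ge1,\qquad\text{so that}\qquad1-\alpha=\frac p{2p-1}.
\]

\vskip4pt
\noindent{\bf The followers.} The leader and the first follower both have the action set $I=\{0\}\cup\{a,a+1,\dots,2b\}$. We denote their mixed strategies at $(1,x_1)$ by $\pi$ and $\nu$. The first follower's reward is zero. The second follower has a \emph{default} action with reward zero. It also has one action for each $(i,j,i',j')\in I^4$ with $i+j=i'+j'$. The reward of this action is the indicator that the other two players choose $(i,j)$, minus the indicator that they choose $(i',j')$. The default action is therefore a best response exactly when
\begin{equation}\label{eq:binom}
\pi_i\nu_j=\pi_{i'}\nu_{j'}\qquad\text{whenever }i+j=i'+j' .
\end{equation}
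We claim that the solutions are $\pi=\nu\propto(t^i)_{i\in I}$ for $t\in[0,\infty]$, where $t=0$ and $t=\infty$ stand for the point masses at $0$ and $2b$. These clearly satisfy \eqref{eq:binom}. Conversely, summing $\pi_i\nu_j=\pi_j\nu_i$ over $j$ gives $\pi=\nu$.

If $\pi_a>0$, put $t=\pi_{a+1}/\pi_a$. The equations $\pi_a\pi_{j+1}=\pi_{a+1}\pi_j$ give $\pi_j=\pi_at^{j-a}$ for $j\ge a$, and $\pi_0\pi_{2a}=\pi_a^2$ gives $\pi_a=\pi_0t^a$. If $\pi_a=0$, the equations $\pi_j^2=\pi_{j-1}\pi_{j+1}$ give $\pi_j=0$ for $a\le j<2b$, and then $\pi_0\pi_{2b}=\pi_b^2=0$. This proves the claim.

\vskip4pt
\noindent{\bf The leader.} Fix a small $W\in(0,1/4]$. At step $2$ the leader receives $W$ in one state and $0$ in the other. Under any kernel, the $Q$-vector at $(1,x_1)$ is $Q=r_l+W\theta$ for some $\theta\in[0,1]^\cA$. Every perturbation with $J>0$ has the form \eqref{eq:embed}.

At $(1,x_1)$ the leader receives $-1$ unless the second follower plays the default action. A joint action $u=(i,j,\text{default})$ has \emph{degree} $g=i+j$, and we set
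\[
r_l(u)=\begin{cases}0&\text{if }g=0,\\ -W/2&\text{if }g=a,\\ -W&\text{if }a<g<b,\\ -1/2&\text{if }g\ge b.\end{cases}
\]
Let $u_0$ be the action of degree $0$. The leader can obtain $Q(u_0)\ge0$. If \eqref{eq:binom} fails, the leader obtains at most $W-1<0$. If it holds, the default action is strictly best for the leader. So every maximizer uses the default action and a solution of \eqref{eq:binom}.

At the solution $t$, each action of degree $g$ has probability $\varphi_g=t^g/(\sum_{i\in I}t^i)^2$. The objective is
\[
Q(u_0)+\sum_{g\ge a}c_g\varphi_g,\qquad c_g=\sum_{u\text{ of degree }g}\bigl(Q(u)-Q(u_0)\bigr).
\]
We have $c_a\le W$ and $c_b\le-1/4$. For every $u$ of degree $g>a$, we have $c_g\le-W(1-\theta_u)$. Comparing with $t=0$ shows that every maximizer has $t^{b-a}\le4W$.

For small $W$, the variable $y=\varphi_a$ increases with $t$ on this range, and we use it as the parameter. Since $\varphi_g$ equals $t^g$ times an analytic function with value $1$ at $t=0$, the chain rule gives, for $g>a$,
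\[
\varphi_g\asymp y^{g/a},\qquad \frac{d\varphi_g}{dy}\asymp y^{g/a-1},\qquad \frac{d^2\varphi_g}{dy^2}\asymp y^{g/a-2}.
\]
The probabilities sum to one, so $|d\varphi_0/dy|\lesssim1$.

\vskip4pt
\noindent{\bf Lower bound on $\omega$.} Let $\theta_u=0$ in degree $0$, $\theta_u=1/2$ in degree $a$, and $\theta_u=1$ otherwise. Perturb one action of degree $a$ by $\pm\delta$. The objective becomes $\pm\delta y-\Theta(y^p)$. Hence $J\gtrsim\delta^{p/(p-1)}$, $m\lesssim\delta^{1/(p-1)}$ and $\chi^2\lesssim\delta^2$. This gives $\omega(\varepsilon)\gtrsim\varepsilon^{p/(2p-1)}$.

\vskip4pt
\noindent{\bf Upper bound on $\omega$.} Take any perturbation $Q\pm\delta\one_u$ with $J>0$. Let $q^\pm$ be maximizers at these two points, with parameters $y_\pm$. Put $y=\max\{y_+,y_-\}$, $\lambda=|y_+-y_-|$, and $T=\delta(q^+(u)-q^-(u))$. Convexity gives $J\le T$. In particular, $\lambda>0$ and $u$ involves the default action. Moreover,
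\[
2T=\la q^+-q^-,Q+\delta\one_u\ra+\la q^--q^+,Q-\delta\one_u\ra .
\]
If $y_1$ maximizes a function $f$, then $f(y_1)-f(y_2)\ge2f(\frac{y_1+y_2}2)-f(y_1)-f(y_2)$. Apply this to both terms. The upper half of the interval between $y_-$ and $y_+$ lies in $[y/2,y]$, so the second difference of $\varphi_g$ over that interval is $\gtrsim\lambda^2y^{g/a-2}$. With $c_g$ evaluated at $Q$, we obtain
\begin{equation}\label{eq:growth}
T\gtrsim\lambda^2\sum_{g>a}|c_g|\,y^{g/a-2}.
\end{equation}

Suppose that $u$ has degree $0$ or $a$. Then $T\lesssim\delta\lambda\le\delta y$. By \eqref{eq:growth}, $\lambda^2\lesssim Ty^{2-p}$, and so $T\lesssim\delta^2y^{2-p}$. Take the geometric mean of these two bounds with weights $\frac{2p-2}{2p-1}$ and $\frac1{2p-1}$. Since $\delta\lesssim\chi$ and $y\lesssim m$,
\[
T\lesssim(\delta^2y)^{p/(2p-1)}\lesssim(m\chi^2)^{p/(2p-1)} .
\]

Suppose that $u$ has degree $g>a$. Then $T\lesssim\delta\lambda y^{g/a-1}$, and \eqref{eq:growth} gives $T\lesssim\delta^2y^{g/a}/|c_g|$. Since $|c_g|\ge W(1-\theta_u)$, \eqref{eq:embed} yields $T\lesssim m\chi^2\le(m\chi^2)^{p/(2p-1)}$.

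In both cases $J\lesssim(m\chi^2)^{1-\alpha}$. So the game has exponent $\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:offline}}\label{app:offline}

\begin{proof}
{\bf Lower bound.} Take a perturbation with $m\chi^2\le1/K$. Let the behavior distribution be uniform on one SNE of $P^+$ and one SNE of $P^-$. Assumption~\ref{ass:cover} holds for both kernels, and the expected number of visits to $z$ is at most $Km$. Lemma~\ref{lem:two} gives $\cE_K\ge\frac14J\exp(-8)$.

\vskip4pt
\noindent{\bf Upper bound.} With probability at least $1-1/K$, we have $P(z)\in\cP(z)$ for all $z$. We work on this event and use the notation of \S\ref{app:online}, with $P'$ the pessimistic kernel, $q=\hat q$, and $L=Z+1$. Now all $e_j\le0$. Write $\rho^\star=\rho_P^{q^\star}$. Along with the function $G$ of \eqref{eq:G}, define
\[
G^\star(s)=\Psi_P(s)-V(P)-\la\rho^\star,s\ra\ge0,\qquad \eta=(\Gamma+H)\Bigl(\frac1K+\sum_j\rho^\star(z_j)D_j^2\Bigr).
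\]
Apply Lemma~\ref{lem:row} to $g(t)=G^\star(s^j+t\one_{z_j})$ with $e=|e_j|$ and $t_0=-e$. It gives
\[
(1-1/L)\,G^\star(s^{j-1})\le G^\star(s^j)+2\Gamma/K+800L^2(\Gamma+H)\rho^\star(z_j)D_j^2 .
\]
Since $G^\star(s^Z)=0$, we get $G^\star(s^j)\le CL^2\eta$ for all $j$.

Let $\tilde s^j=s^j+Le_j\one_{z_j}$. By \eqref{eq:hell}, Lemma~\ref{lem:row} also applies with $(L|e_j|,LD_j,2)$ in place of $(e,D,L)$. This gives $G^\star(\tilde s^j)\le CL^2\eta$.

The function $G-G^\star$ is affine, and $s^{j-1}=(1-1/L)s^j+\tilde s^j/L$. Since $G$ and $G^\star$ are nonnegative,
\[
(1-1/L)\,G(s^j)-G(s^{j-1})\le(1-1/L)\,G^\star(s^j)+G^\star(\tilde s^j)/L\le CL^2\eta .
\]
Iterating from $G(s^0)=0$ gives $\Sub_P(\hat q)=G(s^Z)\le CZ^3\eta$.

Finally, $D_j^2\le4\beta/\max\{n(z_j),1\}$. The count $n(z)$ is binomial, so $\EE[1/\max\{n(z),1\}]\le2/(K\mu(z))$. By Assumption~\ref{ass:cover}, the sum in $\eta$ has expectation at most $8C^\star Z\beta/K$ on our event. The complementary event contributes at most $2H/K$. The last sentence of the theorem now follows from Theorem~\ref{thm:spectrum}.
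\end{proof}

\section{Supporting Lemmas}

\begin{lemma}\label{lem:stat}
(i) Let $\hat p_n$ be the empirical distribution of $n\ge1$ independent draws from $p\in\Delta(\cS)$. Then $\Pr(D^2(\hat p_n,p)>t)\le(n+1)^S\exp(-nt)$ and $\EE[D^2(\hat p_n,p)]\le S/n$.

(ii) Any two probability measures satisfy $\int\min\{d\mu,d\mu'\}\ge\frac12\exp(-\mathrm{KL}(\mu\|\mu'))$.
\end{lemma}
\begin{proof}
The tail bound follows from $D^2\le\mathrm{KL}$ and Theorem 11.2.1 of \citet{cover2006}. The bound on the mean follows from $D^2(\hat p_n,p)\le\sum_{y:p(y)>0}(\hat p_n(y)-p(y))^2/p(y)$. Part (ii) is the Bretagnolle-Huber inequality \citep[Theorem 14.2]{ls2020}.
\end{proof}

\begin{lemma}\label{lem:sa}
A set defined by a first-order formula over the ordered field $\RR$ is semi-algebraic. The boundary of a semi-algebraic set has Lebesgue measure zero. If $f:(0,1)\to(0,\infty)$ is semi-algebraic, then for some rational $\lambda$ the ratio $f(\varepsilon)/\varepsilon^\lambda$ has a finite positive limit as $\varepsilon\to0$.
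\end{lemma}
\begin{proof}
These are standard facts of real algebraic geometry \citep{bcr1998,dries1996}.
\end{proof}

\end{document}
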